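\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof That $k$-Relaxations of Fairness and Non-Wastefulness Are Compatible Under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matching students to colleges under hereditary constraints. Wakasugi, Sun, Kimura and Yokoo showed that for every $k$ there is a feasible matching in which each student receives justified envy from at most $k$ others (ER-$k$) and each claim to an empty seat meets more than $k$ objections (NW-$k$). We prove this by a single choice. Take a maximal set of offers such that no offer skips more than $k$ higher-priority students and the students' best offers form a feasible matching. That matching has both properties. The only assumption we use on the constraints is that the empty matching is feasible. Building the set greedily takes polynomial time, given a polynomial-time feasibility oracle, and needs no second correctness proof.
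\end{abstract}

\section{Introduction}

When each college is limited only by its own capacity, a stable matching of students to colleges always exists \citep{GS62}. Many markets have further restrictions, such as regional caps on medical residents or budgets shared between projects. A common model for these is that of \emph{hereditary constraints}, under which lowering enrollments never destroys feasibility.

In this model the two parts of stability can conflict \citep{KK17}. \emph{Fairness} forbids justified envy, and \emph{non-wastefulness} forbids a feasible move of one student to a college she prefers. \citet{WSKY26} reconcile them by relaxing both. Under ER-$k$, up to $k$ students may envy any one student. Under NW-$k$, a student may be denied a feasible move if more than $k$ students object, where an objector has higher priority, wants the same college, and cannot feasibly move there. Their main theorem is that ER-$k$ and NW-$k$ can always be met together under hereditary constraints. They prove it by local search over ER-$k$ matchings, and then develop a generalized cutoff algorithm to carry out the search.

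We work with sets of offers in place of matchings. Every student takes her best offer, and we impose two conditions: the resulting matching is feasible, and no offer skips more than $k$ students in its college's priority order. The second condition gives ER-$k$ at once. If the set is maximal, then every missing offer breaks one of the two conditions. An offer to a claimant keeps the first, so it skips at least $k+1$ students. An offer to any of the top $k+1$ of these keeps the second, so it is infeasible, and that student is an objector. This is the entire argument.

The paper makes three contributions.

First, we prove the compatibility theorem without an improvement process and without comparing envy between matchings (Theorem~\ref{thm:main}). We assume only that the empty matching is feasible. The constraints may therefore be non-hereditary and may depend on the identities of the students. For completeness, we also verify the known example showing that the parameters are tight (Theorem~\ref{thm:tight}).

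Second, the same proof shows that a greedy loop finds such a matching with polynomially many feasibility queries (Theorem~\ref{thm:alg}).

Finally, under the same assumption, the matchings for $k=0,1,2,\dots$ can be chosen so that no student becomes worse off as $k$ grows (Corollary~\ref{cor:chain}).

\section{Related Work}

The compatibility theorem, its tightness, and polynomial-time computability are due to \citet{WSKY26}. A revised version of that paper, by Sun, Kimura and Yokoo, states the first two together in the form of Theorem~\ref{thm:tight} below. Our comments on proofs and pseudocode concern the May 2026 version; we have not examined the proofs in the revision. ER-$k$ is also studied by \citet{TKKWY25}, under the name ERF-$k$.

The closest precursor of our method is \citet{ABB24}. They show that minimal cutoff scores induce a fair and cutoff non-wasteful matching, which is the case $k=0$ of the theorem. A set of offers that skips nobody is the same thing as a vector of cutoffs, so for $k=0$ our proof is their argument in the language of sets. To reach larger $k$, \citet{WSKY26} make cutoffs non-binding and screen each move by the envy it would cause. What we add is a different generalization: a cutoff becomes an initial segment of the priority order with at most $k$ holes. This keeps the matching induced by the students' choices, and a maximality argument remains available.

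Two other ingredients are classical. Letting one side choose from a growing set of offers goes back to \citet{GS62} and is explicit in the cumulative offer process of \citet{HM05}. An elementary extremal proof of the existence of stable matchings was given by \citet{Sot96}. The alternative of screening improvements by a fairness test has recently been used for matching with siblings by \citet{ACSY26}.

\section{Preamble}

\subsection{Model}

Let $S$ be a finite set of students, $C$ a finite set of colleges, and $X\subseteq S\times C$ the set of mutually acceptable \emph{contracts}. Student $s$ has a strict preference $\succ_s$ over the colleges $c$ with $(s,c)\in X$, and prefers each of them to being unmatched. College $c$ has a strict priority order $\succ_c$ over the students $s$ with $(s,c)\in X$. All comparisons below involve only contracts in $X$.

A \emph{matching} is a set $Y\subseteq X$ with at most one contract per student. We write $Y_s$ for the part of $Y$ involving $s$, and $c\succ_s Y_s$ if $s$ prefers $c$ to her assignment. \emph{Moving $s$ to $c$} produces the matching $(Y\setminus Y_s)\cup\{(s,c)\}$.

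\subsection{Hereditary Constraints}

An instance specifies which matchings are \emph{feasible}. The constraints are \emph{hereditary} if there is a downward-closed set $F\subseteq\mathbb Z_+^{C}$ containing $\mathbf 0$ such that a matching is feasible exactly when its vector of college enrollments lies in $F$. In particular, the empty matching is then feasible. We call a move feasible if the matching it produces is feasible.

\subsection{Fundamental Properties}

\begin{definition}[Envy, Claims and Objections]\label{def:basic}
Let $Y$ be a feasible matching.
\begin{enumerate}
\item For $(s,c)\in Y$, student $t$ has \emph{justified envy} toward $s$ if $t\succ_c s$ and $c\succ_t Y_t$.
\item Student $s$ \emph{claims an empty seat} at $c$ if $c\succ_s Y_s$ and moving $s$ to $c$ is feasible.
\item Student $t$ \emph{objects} to this claim if $t\succ_c s$, $c\succ_t Y_t$, and moving $t$ to $c$ is infeasible.
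\end{enumerate}
\end{definition}

A matching is \emph{fair} if it has no justified envy, and \emph{non-wasteful} if it has no claims.

\section{Relaxing Fairness and Non-wastefulness Together}

\subsection{ER-$k$ and NW-$k$}

\begin{definition}[\citealp{WSKY26}]
Let $k\ge0$ be an integer. A feasible matching is \emph{ER-$k$} (envy-received up to $k$ peers) if at most $k$ students have justified envy toward any given student. It is \emph{NW-$k$} (non-wasteful up to $k$ objections) if at least $k+1$ students object to every claim.
\end{definition}

\subsection{Compatibility via a Maximal Set of Offers}

Regard a set $A\subseteq X$ as a set of \emph{offers}. Let $Y^A$ be the matching in which each student takes her best offer in $A$, and stays unmatched if she has none. Given $A$, a contract $(s,c)\in X$ \emph{skips} student $t$ if $t\succ_c s$ and $(t,c)\notin A$.

\begin{definition}[$k$-Valid Offers]
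A set $A\subseteq X$ is \emph{$k$-valid} if
\begin{itemize}
\item[(F)] $Y^A$ is feasible, and
\item[(P)] each offer in $A$ skips at most $k$ students.
\end{itemize}
A $k$-valid set is \emph{maximal} if adding any one new contract breaks (F) or (P).
\end{definition}

\begin{theorem}\label{thm:main}
Suppose the empty matching is feasible, as it is under hereditary constraints. Then for every integer $k\ge0$ some feasible matching is both ER-$k$ and NW-$k$. Indeed, $Y^A$ is such a matching for every maximal $k$-valid set $A$.
\end{theorem}

\begin{proof}
The empty set is $k$-valid and $X$ is finite, so a maximal $k$-valid set exists. Let $A$ be one and let $Y=Y^A$. A student who prefers $c$ to her assignment has no offer from $c$.

\smallskip\noindent\textbf{ER-$k$.}
If $(s,c)\in Y$, then every student with justified envy toward $s$ is skipped by the offer $(s,c)$. By (P) there are at most $k$ of them.

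\smallskip\noindent\textbf{NW-$k$.}
Let $s$ claim an empty seat at $c$. Adding $(s,c)$ to $A$ moves $s$ to $c$, so it keeps (F) and must break (P). A new offer creates no skips for the old ones, so $(s,c)$ itself skips at least $k+1$ students. Let $t$ be any of the top $k+1$ of them under $\succ_c$. Then $(t,c)$ skips at most $k$ students, so adding it to $A$ keeps (P) and must break (F). As $Y$ is feasible, this means that $t$ prefers $c$ to $Y_t$ and that moving $t$ to $c$ is infeasible. Hence all these $k+1$ students object to the claim.
\end{proof}

The parameters cannot be improved. The instance below is that of \citet{WSKY26}, relabeled.

\begin{theorem}\label{thm:tight}
Let $a,b,n$ be integers with $0\le a,b\le n-1$. Every instance with $n$ students and hereditary constraints has a feasible matching that is ER-$a$ and NW-$b$ if and only if $b\le a$.
\end{theorem}

\begin{proof}
If $b\le a$, apply Theorem~\ref{thm:main} with $k=b$, since ER-$b$ implies ER-$a$.

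Let $a<b$. Take $n$ students and $n$ colleges indexed modulo $n$, with $X=S\times C$ and
\[
s_i:\ c_{i+n-1}\succ\dots\succ c_{i+1}\succ c_i,
\qquad
c_j:\ s_j\succ s_{j-1}\succ\dots\succ s_{j-n+1}.
\]
A matching is feasible when it matches at most one student. For $0\le d\le n-1$, exactly $d$ students precede $s_i$ at $c_{i+d}$. The empty matching has claims and no objections, so it is not NW-$b$. In $\{(s_i,c_{i+d})\}$, exactly $d$ students have justified envy toward $s_i$, so ER-$a$ forces $d+1\le a+1\le b\le n-1$. Then $s_i$ claims an empty seat at $c_{i+d+1}$ with at most $d+1\le b$ objections, and NW-$b$ fails.
\end{proof}

\subsection{Comparison with the Original Proof}

The original proof starts from the empty matching and grants claims for as long as ER-$k$ is preserved. It is brief as printed, but it leaves a step implicit. Its stopping rule counts envy \emph{after} a move, whereas NW-$k$ counts objections \emph{before} it, and the two counts can differ. Suppose $k+2$ unmatched students want a single vacant seat. Nobody objects to the claim of the lowest-priority student, yet granting it makes $k+1$ students envy her.

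Written out in full, that route consists of a termination argument, a proof that a move raises the envy received by nobody except the mover, and a conversion of envy into objections. The conversion can be done by passing to the highest-priority claimant at the college. The algorithmic result then introduces $k$-admissibility, cutoff students, a cutoff update routine and a stack of colleges, and has its own correctness proof.

Our proof separates the two sides of the market. Condition (F) does not mention priorities or $k$, and condition (P) does not mention student preferences or feasibility. As a result, envy is inspected once, in one matching. The analysis of how a move affects envy reduces to the remark that a new offer creates no skips for old ones. No conversion is needed, because the failure of (F) is exactly the last two conditions in the definition of an objection. The algorithm, given next, uses no further concepts.

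\section{Greedy Offer Algorithm}

\subsection{Algorithm Description}

Algorithm~\ref{alg:greedy} adds offers until the set is maximal. It never withdraws an offer, and it computes neither envy nor objections.

\begin{algorithm}[ht]
\caption{Greedy Offers}\label{alg:greedy}
$A\gets\emptyset$\;
\While{some $(s,c)\in X\setminus A$ skips at most $k$ students and has $Y^{A\cup\{(s,c)\}}$ feasible}{
add any one such contract to $A$\;
}
\Return{$Y^A$}\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
If the empty matching is feasible, Algorithm~\ref{alg:greedy} returns a feasible ER-$k$ and NW-$k$ matching after at most $|X|$ offers and $(k+1)|C||X|$ feasibility queries. Given a polynomial-time feasibility oracle, it runs in time polynomial in $|S|$ and $|C|$.
\end{theorem}

\begin{proof}
For a $k$-valid set $A$, the loop condition says that $A\cup\{(s,c)\}$ is again $k$-valid. The loop therefore ends at a maximal $k$-valid set, and Theorem~\ref{thm:main} applies. A search is needed at most once for each size $|A|=0,\dots,|X|-1$. Each search tests only the top $k+1$ missing offers of each college, hence at most $\min\{(k+1)|C|,|X|\}$ contracts.
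\end{proof}

\begin{corollary}\label{cor:chain}
If the empty matching is feasible, there are feasible matchings $Y^{(0)},Y^{(1)},\dots$ such that each $Y^{(k)}$ is ER-$k$ and NW-$k$, and every student weakly prefers $Y^{(k+1)}$ to $Y^{(k)}$.
\end{corollary}

\begin{proof}
A maximal $k$-valid set is $(k+1)$-valid, so it extends to a maximal $(k+1)$-valid set. Additional offers make no student worse off.
\end{proof}

\subsection{Running Example}

\begin{example}
Student $s_1$ has the list $c_3\succ c_1$, student $s_2$ has the list $c_3\succ c_2$, and $s_1\succ_{c_3}s_2$. There are no other contracts. The feasible enrollment vectors are those lying weakly below $(1,1,0)$, $(1,0,1)$ or $(0,0,2)$.

For $k=0$, the algorithm adds $(s_1,c_1)$ and $(s_2,c_2)$, if it tries these first. The set is then maximal: $(s_1,c_3)$ would give the infeasible vector $(0,1,1)$, and $(s_2,c_3)$ would skip $s_1$. Correspondingly, $s_2$ claims an empty seat at $c_3$ and $s_1$ objects.

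For $k=1$, it goes on to add $(s_2,c_3)$, reaching $(1,0,1)$. Now $(s_1,c_3)$ can be added as well, and both students end at $c_3$. Thus an offer that fails the feasibility test must be tried again once the matching changes.\footnote{The May 2026 pseudocode of the cutoff algorithm in \citet{WSKY26} puts a college on the stack after its scan even if that scan changed the matching. On this instance with $k=1$ it stops at $(1,0,1)$, where $s_1$ has a claim with no objection. Rescanning such a college, as in the prose description of their deferred acceptance variant, corrects this.}
\end{example}

\section{Conclusion}

Whenever the empty matching is feasible, every maximal $k$-valid set of offers induces a matching that is ER-$k$ and NW-$k$. This one observation gives the compatibility theorem under hereditary constraints and, with a polynomial-time feasibility oracle, a polynomial-time algorithm. Different orders of offers can lead to different matchings. We have not addressed how to choose among them, or the incentives that such a choice creates.

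\end{document}
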